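\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{on the depth of energies with shallow scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The score $\nabla\log p$ of a density on $\R^d$ can be modelled by an unconstrained network or by the gradient of a scalar energy network. Whether the second choice costs expressive power has been debated on empirical grounds. We show that it does. We construct Gaussian-smoothed distributions whose scores are approximated, to any inverse-polynomial error, by networks with one hidden layer and polynomial width. An energy with one hidden layer, equivalently an autoencoder with tied weights, can need exponential size to compete. For every $\gamma>0$ there are such distributions on which no energy of polynomial size and polylogarithmic depth reaches error $d^{-\gamma}$ per coordinate, unless $\mathsf{P}$ is contained in nonuniform $\mathsf{NC}$; the zero energy has error at most $1$. Without any assumption, no procedure turns scores into energies with few rounds of calls to the score. All three results come from data that trace a computation and then erase it.
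\end{abstract}
\maketitle

Salimans and Ho~\cite{SH} asked whether one should model the energy or the score. The score $\nabla\log p$ can be fitted with an arbitrary network $\psi:\R^d\to\R^d$, or with $\nabla\phi$ for a network $\phi:\R^d\to\R$. The second choice comes with an unnormalized density, which is useful for Metropolis corrections and for composing models~\cite{Du}. They obtained samples of similar quality from the two, whereas Chao et al.~\cite{Chao} found that $\nabla\phi$ fits the score less well at an equal number of parameters. If the architecture is unrestricted nothing is lost, since projecting $\psi$ onto the gradient fields in $L^2(p)$ can only reduce its error~\cite{HP}. Backpropagation shows that a gradient is never much deeper to compute than its energy. The open direction is the other one:

\begin{quotation}
If a small, shallow network approximates the score, does the gradient of some small, shallow energy approximate it too?
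\end{quotation}

We answer in the negative. To every Boolean circuit we attach a distribution whose score needs only one hidden layer, while two evaluations of any accurate energy reveal the output of the circuit. We apply this first to energies with one hidden layer, where the lower bound is exponential and unconditional (Theorem~\ref{thm:one}). We then treat constant and polylogarithmic depth under standard worst-case assumptions (Theorem~\ref{thm:many}), and finally energies assembled from calls to the score (Theorem~\ref{thm:calls}). We know of no earlier superpolynomial separation in this direction, at any depth.

{\bf Scores and energies.} We work in the setting of denoising. The data $X\in\R^d$ are bounded, $\xi\sim N(0,I)$ is independent of $X$, and $p$ is the density of $Y=X+\xi$. Differentiating under the integral gives
\begin{equation}\label{eq:tweedie}
\nabla\log p(Y)=\E[X\mid Y]-Y=-\E[\xi\mid Y].
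\end{equation}
The \emph{error} of a vector field $\psi$ is
$$\err(\psi)=\frac1d\,\E\,|\psi(Y)-\nabla\log p(Y)|^2 .$$
This is the excess risk per coordinate of the denoiser $y+\psi(y)$. By Eq.~\ref{eq:tweedie}, $\err(0)\le1$.

A \emph{shallow score network} of width $m$ is a map $\psi(y)=A\,\mathrm{ReLU}(Vy+c)$ with $V\in\R^{m\times d}$ and $A\in\R^{d\times m}$. An \emph{energy} is any locally Lipschitz $\phi:\R^d\to\R$. Its gradient exists almost everywhere, and its error is $\err(\nabla\phi)$; our sign convention makes $\phi$ a model of $\log p$. The \emph{Poincar\'e constant} of $p$ is the least $P$ such that $\operatorname{Var}f(Y)\le P\,\E|\nabla f(Y)|^2$ for all Lipschitz $f$.

{\bf A circuit drawn as a path.} Consider a Boolean circuit $C$ with $n$ wires. On input $a\in\{\pm1\}^\ell$ the wires carry values $z_1(a),\dots,z_n(a)\in\{\pm1\}$. The first $\ell\ge1$ are the inputs. Each of the remaining $q=n-\ell\ge1$ is a gate, that is, a function of at most two earlier wires. The output is $C(a)=z_n(a)$. Throughout, $n$ exceeds an absolute constant, and estimates in $n$ are uniform over circuits and input laws.

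Let $h$ be the piecewise linear function through the following points:
$$
\begin{array}{c|cccccc}
u&-(n+4)&-(q+4)&-q&0&q&q+2\\ \hline
h(u)&0&\ell&\ell&n&\ell&\ell
\end{array}
$$
Its slopes are $1,0,1,-1,0$, and it counts the wires currently written. Put $R=n$ and define a path in $\R^{n+1}$, with coordinates numbered from $0$:
\begin{gather*}
x_a(t)=\big(t,\ \lambda_1(t)z_1(a),\dots,\lambda_n(t)z_n(a)\big),\\
\lambda_i(t)=R\min\{1,\max\{0,\ h(t/R)-i+1\}\}.
\end{gather*}
Coordinate $0$ is a clock. The path writes the inputs, rests, writes the gates in order, erases them in reverse order, and rests again. With $T=(q+1)R$, it passes through the two resting points
$$x_a^\pm=x_a(\pm T)=(\pm T,\ Ra,\ 0),$$
which can be written down without evaluating a gate.

Given a law $\mu$ on inputs and an interval $J$, draw $(a,t)$ with density proportional to $\mu(a)w_a(t)$ on $\{\pm1\}^\ell\times J$, where
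$$w_a(t)=1\ \text{ for }t\le0,\qquad w_a(t)=e^{C(a)}\ \text{ for }t>0,$$
and set $X=x_a(t)$. We use two variants:
\begin{itemize}
\item {\it Connected.} The law $\mu$ is uniform and $J=[-(n+4)R,\,(q+2)R]$.
\item {\it Free.} The law $\mu$ is arbitrary and $J=[-(q+4)R,\,(q+2)R]$, so the inputs are written from the start.
\end{itemize}
In both, $|J|\le3n^2$, $T\le n^2$, $|x_a'|\le\sqrt2$ and $|X|\le B:=2n^2$.

\begin{remark}
Computing, recording the answer and uncomputing is Bennett's device~\cite{B73}, as is the picture of a computation as a channel in configuration space~\cite{B82}. A distribution over clocked snapshots is the classical form of the Feynman--Kitaev history state~\cite{KSV}. Here the answer is recorded in the \emph{height of the density}, which the score does not see once the step at $t=0$ has been passed.
\end{remark}

\begin{proposition}[The connected variant mixes rapidly]\label{prop:mix}
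In the connected variant, $p$ has Poincar\'e constant at most $50n^4$.
\end{proposition}
\begin{proof}[\bf Proof]
Let $\bar f(x)=\E f(x+\xi)$. The standard Gaussian has Poincar\'e constant $1$, so
$$\operatorname{Var}f(Y)\le\E|\nabla f(Y)|^2+\operatorname{Var}\bar f(X).$$
All paths start at the same point $o$. By Cauchy--Schwarz,
$$\big(\bar f(x_a(t))-\bar f(o)\big)^2\le2|J|\int_J|\nabla\bar f(x_a(u))|^2\,du .$$
Given $a$, the density of $t$ is at least $1/(e|J|)$ on $J$. Hence
$$\operatorname{Var}\bar f(X)\le2e|J|^2\,\E|\nabla\bar f(X)|^2\le18e\,n^4\,\E|\nabla f(Y)|^2.\qedhere$$
\end{proof}

{\bf The score is shallow.} A denoiser can read the clock, read the written wires from their signs, and attend only to the few wires that are moving. It need not check that the written wires are correct. The next lemma makes this precise, for both variants.

\begin{lemma}[The denoiser is a sum of local terms]\label{lem:local}
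Let $\eta=18(n+1)B^2e^{-R^2/8}$. There is a map $F:\R^{n+1}\to\R^{n+1}$ with
\begin{align}
\E\,\big|F(Y)-\E[X\mid Y]\big|^2&\le\eta,\label{eq:loc1}\\
\E\,\one\{Y_0\ge-T-R\}\,\big|F(Y)-\E[X\mid Y,a]\big|^2&\le\eta.\label{eq:loc2}
\end{align}
Each coordinate of $F$ is a sum of $O(n)$ functions of at most $13$ variables, whose suprema and Lipschitz constants are $n^{O(1)}$.
\end{lemma}
\begin{proof}[\bf Proof]
For $k\in\mathbb Z$ let
$$W_k=J\cap[(k-2)R,(k+2)R],\qquad \chi_k(y)=\max\{0,\,1-|y_0/R-k|\}.$$
The $\chi_k$ sum to $1$. If $W_k$ has length zero, put $F_k=0$. Otherwise let $r$ be the minimum of $h(t/R)$ on $W_k$, an integer less than $n$. On $W_k$ we have $\lambda_i=R$ for $i\le r$ and $\lambda_i=0$ for $i>r+4$. Call the clock and those of the wires $r+1,\dots,r+4$ that exist the \emph{moving} coordinates, and let $U$ be the corresponding part of $X$.

Condition on $t\in W_k$ and on $z=(z_1,\dots,z_r)$. The law of $U$ is then as follows.
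\begin{itemize}
\item If $r<\ell$, we are in the connected variant and $W_k$ lies to the left of $-qR$. No gate is written and $w_a=1$. Thus $t$ is uniform on $W_k$, and the moving inputs are independent uniform signs.
\item If $r\ge\ell$, then $z$ determines $a$. The values of the moving wires are computed by their gates from at most $8$ entries of $z$. The clock is uniform on $W_k$ unless $0$ is interior to $W_k$. In that case wire $n$ is moving, and its value determines the density of the clock.
\end{itemize}
These recipes define a law $\nu_{k,z}$ for every $z\in\{\pm1\}^r$, and it depends on at most $8$ entries of $z$.

Define $F_k(y;z)$ to be $Rz_i$ in coordinates $1\le i\le r$ and $0$ in coordinates $i>r+4$. In the moving coordinates let it be the posterior mean of $U$ under the prior $\nu_{k,z}$, given that $U$ plus standard Gaussian noise equals the moving part of $y$. The Jacobian of a posterior mean is the posterior covariance, so this part is $B^2$-Lipschitz. Extend $F_k$ multilinearly to $z\in[-1,1]^r$, let $\hat z_i(y)$ be $2y_i/R$ clipped to $[-1,1]$, and put
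$$F_k(y)=F_k(y;\hat z(y)),\qquad F=\sum_k\chi_kF_k .$$
Each coordinate of $\chi_kF_k$ depends on at most $1+4+8$ variables, and only $O(n)$ of the $F_k$ are nonzero. So $F$ has the stated form. Also $|F_k|\le2B$.

Let $\mathcal G_k$ be generated by $Y$, the event $\{t\in W_k\}$ and $z_1,\dots,z_r$; if $W_k$ has length zero, let it be generated by $(Y,a)$. Convexity and the conditional Jensen inequality give
$$\E\,\big|F(Y)-\E[X\mid Y]\big|^2\le\sum_k\E\,\chi_k(Y)\,\big|F_k(Y)-\E[X\mid\mathcal G_k]\big|^2 .$$
Suppose $\|\xi\|_\infty\le R/2$ and $\chi_k(Y)>0$. Then $|t-kR|<3R/2$, so $W_k$ has positive length and contains $t$. Moreover $\hat z_i(Y)=z_i$ for $i\le r$. Therefore $F_k(Y)=\E[X\mid\mathcal G_k]$. In every case the two differ by at most $3B$. The sum is thus at most $9B^2\,\mathbb P(\|\xi\|_\infty>R/2)\le\eta$, which is Eq.~\ref{eq:loc1}.

If $Y_0\ge-T-R$ and $\chi_k(Y)>0$, then $k-2\ge-(q+4)$, so $a$ is $\mathcal G_k$-measurable. The same argument, conditioning on $(Y,a)$, gives Eq.~\ref{eq:loc2}.
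\end{proof}

\begin{proposition}[One hidden layer suffices for the score]\label{prop:score}
For $e^{-n}\le\varepsilon\le1$ there is a shallow score network $\psi$ of width $(n/\varepsilon)^{O(1)}$ with $\E|\psi(Y)-\nabla\log p(Y)|^2\le\varepsilon$.
\end{proposition}
\begin{proof}[\bf Proof]
Take one of the functions in Lemma~\ref{lem:local}, restrict it to $[-2B,2B]^{13}$, and extend it periodically by reflection. Its Fej\'er mean of degree $N$ has uniform error $n^{O(1)}(\log N)/N$. That mean is a sum of $O(N^{13})$ cosines of affine functions, with amplitudes $n^{O(1)}$. Replace each cosine by a piecewise linear interpolant on the range of its argument, held constant outside that range. This costs $O(N/\delta)$ ReLUs for accuracy $\delta$.

Choose $N$ and $1/\delta$ to be suitable powers of $n/\varepsilon$ and add up the pieces. We get a network $\tilde F$ with one hidden layer, whose width and supremum are $(n/\varepsilon)^{O(1)}$, and with $|\tilde F-F|\le\sqrt\varepsilon/2$ on $[-2B,2B]^{n+1}$. The point $Y$ leaves this cube with probability at most $2(n+1)e^{-2n^4}$. That event contributes $o(\varepsilon)$ to the squared error, and $\eta=o(\varepsilon)$. By Eqs.~\ref{eq:tweedie} and~\ref{eq:loc1} we may take $\psi(y)=\tilde F(y)-\mathrm{ReLU}(y)+\mathrm{ReLU}(-y)$.
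\end{proof}

{\bf The energy evaluates the circuit.} Between $x_a^-$ and $x_a^+$ the log-density changes by about $C(a)$. An accurate energy must change by the same amount, because the data join these two points.

\begin{proposition}[Two values of an energy give the output]\label{prop:gap}
Let $\phi$ be an energy on $\R^{n+1}$. For $a\sim\mu$ independent of $\xi$,
\begin{multline*}
\E\big(\phi(x_a^++\xi)-\phi(x_a^-+\xi)-C(a)\big)^2\\
\le300\,n^4\,\E|\nabla\phi(Y)-\nabla\log p(Y)|^2+o(1),
\end{multline*}
where the last term does not depend on $\phi$.
\end{proposition}
\begin{proof}[\bf Proof]
Write $\Delta_af=f(x_a^++\xi)-f(x_a^-+\xi)$. Let $f_a$ be the log-density of $Y$ given $a$, let $G_s$ be the standard Gaussian density on $\R^s$, and split $\xi=(\xi_0,\xi')$. Then $\Delta_af_a=C(a)+\log Q^+-\log Q^-$, where
$$Q^\pm=\int_J\frac{w_a(t)}{w_a(\pm T)}\cdot\frac{G_{n+1}(x_a^\pm+\xi-x_a(t))}{G_n(\xi')}\,dt .$$
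On $|t\mp T|\le R$ only the clock moves and $w_a$ is constant. This part of the integral equals $Q_1=\int_{-R}^RG_1(\xi_0-u)\,du\le1$. Call the remainder $Q_2\ge0$. The ratio of weights is at most $e$, and $\E[G_n(\xi'+v)/G_n(\xi')]=1$ for every $v$, so $\E Q_2\le e\,\E(1-Q_1)$. From
$$\log Q_1\le\log Q^\pm\le\log(1+Q_2)\le\sqrt{Q_2}$$
we obtain $\E\log^2Q^\pm\le\E\log^2Q_1+e\,\E(1-Q_1)$. The right side depends only on $R$. It is finite at $R=1$ and tends to $0$ by dominated convergence. Hence
\begin{equation}\label{eq:true}
\E\big(\Delta_af_a-C(a)\big)^2=o(1).
\end{equation}

By Fubini's theorem, for almost every $\xi$ the function $\phi$ is differentiable at $x_a(t)+\xi$ for almost every $t$. For such $\xi$,
$$\Delta_a\phi-\Delta_af_a=\int_{-T}^T\big\langle(\nabla\phi-\nabla f_a)(x_a(t)+\xi),\,x_a'(t)\big\rangle\,dt .$$
We have $\int_{-T}^T|x_a'|^2\le4T$, and in the data the density of $(a,t)$ is at least $\mu(a)/(e^2|J|)$. Since $4Te^2|J|\le100n^4$, Cauchy--Schwarz gives
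\begin{equation}\label{eq:line}
\E(\Delta_a\phi-\Delta_af_a)^2\le100\,n^4\,\E\,\one\{|t|\le T\}\,|\nabla\phi(Y)-\nabla f_a(Y)|^2,
\end{equation}
where the right side is computed under the law of the data.

Finally, $\nabla f_a(Y)-\nabla\log p(Y)=\E[X\mid Y,a]-\E[X\mid Y]$. By Eqs.~\ref{eq:loc1} and~\ref{eq:loc2},
$$\E\,\one\{|t|\le T\}\,|\nabla f_a(Y)-\nabla\log p(Y)|^2\le4\eta+4B^2\,\mathbb P(\xi_0<-R)\le5\eta .$$
As $n^4\eta=o(1)$, the claim follows from this bound, Eqs.~\ref{eq:true} and~\ref{eq:line}, and the triangle inequality in $L^2$.
\end{proof}

To make the error large relative to the dimension we take copies. For $d>n$, let $X\in\R^d$ consist of $K=\lfloor d/(n+1)\rfloor$ independent blocks distributed as above, padded with zeros. We call this the \emph{data of $C$ in dimension $d$}. Choose a block $j$ uniformly, let $X'$ be $X$ with block $j$ set to zero, and regard $x_a^\pm$ as vectors supported on block $j$. For an independent $a\sim\mu$ put
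$$\Delta=\phi(x_a^++X'+\xi)-\phi(x_a^-+X'+\xi).$$

\begin{proposition}[Many copies]\label{prop:copies}
The data of $C$ in dimension $d$ lie in $[-2n^2,2n^2]^d$ and have the following properties.
\begin{itemize}
\item[(a)] For $e^{-n}\le\varepsilon\le1$, some shallow score network of width $d\,(n/\varepsilon)^{O(1)}$ has error at most $\varepsilon$.
\item[(b)] In the connected variant the Poincar\'e constant is at most $50n^4$.
\item[(c)] Every energy with error at most $n^{-6}$ has $\E(\Delta-C(a))^2\le1/100$.
\end{itemize}
\end{proposition}
\begin{proof}[\bf Proof]
For (a), apply Proposition~\ref{prop:score} to each block, and use $-y$ on the padding. For (b), use Proposition~\ref{prop:mix} and the fact that the Poincar\'e constant of a product is the largest of those of its factors. For (c), the squared error of $\nabla\phi$ on block $j$ has mean at most $dn^{-6}/K\le2(n+1)n^{-6}$. Apply Proposition~\ref{prop:gap} with $j$ and the noisy coordinates outside block $j$ held fixed, and average. The resulting bound is $600(n+1)/n^2+o(1)$.
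\end{proof}

{\bf Energies with one hidden layer.} We say that $\phi$ is a \emph{ridge energy of size $m$} if $m\ge d$ and
$$\phi(y)=\sum_{i=1}^mg_i(\langle v_i,y\rangle),\qquad|v_i|=1,\qquad|g_i(u)|\le e^{m(1+|u|)},$$
where the $g_i$ are locally Lipschitz and otherwise arbitrary. A network with one hidden layer, in which the outgoing weights of each unit are a multiple of its incoming weights, is the gradient of such a sum~\cite{Vincent,Saremi}. The definition therefore covers denoising autoencoders with tied weights, and also the free energies of Gaussian--Bernoulli restricted Boltzmann machines. For a fixed activation of polynomial growth, one may take $m=O(\text{width}+d+\log(2+\text{largest weight}))$.

\begin{theorem}[Tying the weights can cost exponential size]\label{thm:one}
For all large $n$ and all $d>n$ there are data in $[-2n^2,2n^2]^d$ for which $p$ has Poincar\'e constant at most $50n^4$ and the following hold.
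\begin{itemize}
\item[(a)] For $e^{-n}\le\varepsilon\le1$, some shallow score network of width $d\,(n/\varepsilon)^{O(1)}$ has error at most $\varepsilon$.
\item[(b)] Every ridge energy with error at most $n^{-6}$ has size at least $2^{n/13}$.
\end{itemize}
\end{theorem}
\begin{proof}[\bf Proof]
Let $b=\lfloor n/4\rfloor$, and let $C(a',a'')$ be the inner product modulo $2$ of two strings of $b$ bits, written with signs. It needs $4b-1$ wires, and we pad to $n$ by copying the output. Take the connected data of $C$ in dimension $d$. By Proposition~\ref{prop:copies}, only (b) remains.

By Proposition~\ref{prop:copies}(c) and Jensen's inequality, we can fix $j$ and $X'$ so that the matrix $M(a',a'')=\E_\xi\Delta$ is within $1/10$ of the matrix $C(a',a'')$ in root mean square. With $\bar g_i=g_i*G_1$,
$$M=\sum_{i=1}^m\Big[\bar g_i(\langle v_i,x_a^++X'\rangle)-\bar g_i(\langle v_i,x_a^-+X'\rangle)\Big].$$
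All arguments lie in $[-\rho,\rho]$, where $\rho=B\sqrt d\le2n^2\sqrt m$. Each $\bar g_i$ is entire, and for complex $u$,
$$|\bar g_i(u)|\le e^{(\operatorname{Im}u)^2/2}\,(|g_i|*G_1)(\operatorname{Re}u)\le2\exp\big(\tfrac12|u|^2+m(1+|u|)+\tfrac12m^2\big).$$
On $|u|\le2\rho$ this is $\exp(O(n^4m^2))$. By Cauchy's estimates, a Taylor polynomial of degree $N=O(n^4m^2)$ approximates $\bar g_i$ within $1/(20m)$ on $[-\rho,\rho]$. Substituting these polynomials gives a matrix $\tilde M$ within $1/5$ of $C$ in root mean square.

The vectors $x_a^\pm$ are affine in $a$. Each argument is therefore a function of $a'$ plus a function of $a''$, and a polynomial of degree $N$ in such a sum has rank at most $N+1$. Hence $\operatorname{rank}\tilde M\le2m(N+1)=O(n^4m^3)$.

On the other hand, $C$ is a Hadamard matrix of order $2^b$, so all its singular values equal $2^{b/2}$. By the Eckart--Young theorem, its squared Frobenius distance to a matrix of rank $s$ is at least $(2^b-s)2^b$. Thus $\operatorname{rank}\tilde M\ge\frac{24}{25}2^b$. Comparing the two bounds gives $m\ge2^{n/13}$ for large $n$.
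\end{proof}

\begin{remark}
With $n=d-1$, tied weights need size $2^{\Omega(d)}$ to reach error $d^{-6}$. With $n=\lceil\log^2d\rceil$, they have error $\Omega(\log^{-12}d)$ at every polynomial size, while untied weights reach any inverse-polynomial error.
\end{remark}

\begin{remark}
The inner product is the classical hard function for threshold circuits of depth two~\cite{HMPST}, and it was used against restricted Boltzmann machines in~\cite{MCPZ}. Depth separations such as~\cite{ES} compare one hidden layer with two. In Theorem~\ref{thm:one} both models have one hidden layer, and only the tying differs.
\end{remark}

{\bf Energies with many hidden layers.} We now use a definition that does not refer to an architecture. A threshold circuit is made of negations and majority gates of unbounded fan-in. An energy $\phi$ is \emph{evaluated in size $S$ and depth $D$} if some threshold circuit of that size and depth does the following for every $y\in[-d,d]^d$: it reads the coordinates of $y$, truncated to a fixed number of binary digits, and outputs in binary a number within $1/10$ of $\phi(y)$.

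\begin{remark}
Sums, products and quotients of $s$-digit numbers, and the elementary functions to $s$ digits, have threshold circuits of constant depth and size $s^{O(1)}$~\cite{RT,HAB}. Consider a network with $D$ layers, $S\ge d$ units, weights at most $2^S$, and ReLU, sigmoid, softplus or SiLU activations. Rounding errors grow by a factor of at most $2^{S^{O(1)}}$, so the network is evaluated in size $S^{O(1)}$ and depth $O(D)$. The same holds for the usual energies $|y-\psi(y)|^2$ and $\langle y,\psi(y)\rangle$ built on such a network $\psi$.
\end{remark}

The classes $\mathsf{TC}^0$, $\mathsf{NC}^1$ and $\mathsf{NC}$ are nonuniform below. The first and last consist of the languages with threshold circuits of polynomial size and of constant or polylogarithmic depth, respectively. The class $\mathsf{NC}^1$ allows logarithmic depth and gates of fan-in two. It is conjectured that $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$ and $\mathsf P\not\subseteq\mathsf{NC}$.

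\begin{theorem}[A shallow score can require a deep energy]\label{thm:many}
Fix $\gamma\in(0,1)$. There are two sequences of data distributions on $[-d^\gamma,d^\gamma]^d$, with $d\to\infty$, that have shallow score networks of width $(d/\varepsilon)^{O(1)}$ and error at most $\varepsilon$ whenever $\exp(-d^{\gamma/7})\le\varepsilon\le1$, and for which the following hold.
\begin{itemize}
\item[(a)] If the first sequence has energies with error at most $d^{-\gamma}$ that are evaluated in polynomial size and polylogarithmic depth, then $\mathsf P\subseteq\mathsf{NC}$.
\item[(b)] The second sequence has Poincar\'e constants at most $d^\gamma$. If it has energies with error at most $d^{-\gamma}$ that are evaluated in polynomial size and constant depth, then $\mathsf{NC}^1\subseteq\mathsf{TC}^0$.
\end{itemize}
\end{theorem}
\begin{proof}[\bf Proof]
Given a circuit $C$ with $n$ wires, take its data in dimension $d=n^{\lceil6/\gamma\rceil}$. Then $n^6\le d^\gamma\le n^7$. Proposition~\ref{prop:copies} gives the claims on the support, the score and the Poincar\'e constant.

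Suppose $\phi$ has error at most $d^{-\gamma}$ and is evaluated in size $S$ and depth $D$. By Proposition~\ref{prop:copies}(c) and Markov's inequality, $|\Delta-C(a)|\le1/2$ with probability at least $0.96$. Both arguments of $\phi$ in $\Delta$ lie in $[-d,d]^d$ with probability $1-o(1)$. Fix $(j,X',\xi)$ so that both events hold on a set of inputs of $\mu$-measure at least $0.95$. Each coordinate of $x_a^\pm+X'+\xi$ now depends on at most one bit of $a$, so each of its digits is a constant or a literal. Evaluate $\phi$ twice and compare the results. This proves:
\begin{itemize}
\item[$(*)$] A threshold circuit of size $(Sd)^{O(1)}$ and depth $D+O(1)$ agrees with $C$ on a set of $\mu$-measure at least $0.95$.
\end{itemize}

(a) Let $C_\ell$ be circuits of polynomial size for a $\mathsf P$-complete language. For a law $\mu$ on inputs of length $\ell$, let $c_\ell(\mu)$ be the least positive integer $c$ such that a threshold circuit of size at most $\ell^c$ and depth at most $(\log\ell)^c$ agrees with $C_\ell$ on $\mu$-measure at least $0.95$. For each large $\ell$ this integer is bounded in $\mu$, so some $\mu_\ell$ maximizes it. The first sequence is the free data of $C_\ell$ with input law $\mu_\ell$.

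If the energies exist, then $(*)$ bounds $c_\ell(\mu_\ell)$, and hence every $c_\ell(\mu)$, by one constant $c$. By the minimax theorem there is a distribution on circuits of that size and depth which is correct with probability at least $0.95$ on each input. By Hoeffding's inequality and a union bound, the majority of some $O(\ell)$ of them is correct on all inputs. The language is therefore in $\mathsf{NC}$.

(b) Let $\alpha=(1\,2)(3\,4)\in S_5$. Since $\alpha$ has order two, there is $\theta:S_5\to\{\pm1\}$ with $\theta(\alpha\pi)=-\theta(\pi)$ for all $\pi$. Let $C_N$ read $N$ blocks of $N$ bits, reduce each block modulo $120$ to name an element $\pi_i\in S_5$, and output $\theta(\pi_1\cdots\pi_N)$. The second sequence is the connected data of $C_N$. If the energies exist, $(*)$ gives circuits of polynomial size and constant depth that agree with $C_N$ on a fraction $0.95$ of inputs.

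Take a language in $\mathsf{NC}^1$. By Barrington's theorem~\cite{Bar}, for any $5$-cycle there are polynomially many $\sigma_i(x)\in S_5$, each depending on one bit of $x$, whose product is that cycle if $x$ is in the language and the identity otherwise. As $\alpha$ is a product of two $5$-cycles, concatenation gives such a list $\sigma_1,\dots,\sigma_N$ for $\alpha$.

We randomize as in~\cite{Kil}. Let $s_0$ be the identity, draw $s_1,\dots,s_N$ uniformly from $S_5$, and put $\pi_i=s_{i-1}^{-1}\sigma_i(x)s_i$. The $\pi_i$ are independent and uniform, and $\theta(\pi_1\cdots\pi_N)\theta(s_N)=-1$ exactly when $x$ is in the language. For each position and each element of $S_5$, draw a uniform block naming that element, and use these blocks to encode the $\pi_i$. The resulting input of $C_N$ has density at most $(1-120\cdot2^{-N})^{-N}\le2$ with respect to the uniform law. So we decide each $x$ correctly with probability at least $0.9$. Once the randomness is fixed, every input bit of $C_N$ is a constant or a literal of $x$. Taking a majority as in (a) places the language in $\mathsf{TC}^0$.
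\end{proof}

\begin{remark}
Part (a) uses the known insensitivity of the score to the weights of well separated components~\cite{WK}. Poor isoperimetry is also the known cause of the statistical inefficiency of score matching~\cite{KHR}. Part (b) and Theorem~\ref{thm:one} show that the present gap persists when the Poincar\'e constant is small. A different link between scores and sequential computation appears in~\cite{Liu}, where a diffusion driven by a network that need not match any score simulates a Turing machine. Our networks do match a score.
\end{remark}

{\bf Energies built from calls to the score.} One may hope for a recipe that wraps a given $\psi$ into an energy, such as $\langle y,\psi(y)\rangle$ or a quadrature of $\int_0^1\langle y,\psi(uy)\rangle\,du$. By a \emph{wrapper} we mean a deterministic procedure that, with oracle access to any $\psi$, evaluates an energy $\phi^\psi$ at a given point. Its calls come in rounds, and the calls of a round may depend on all earlier answers. Its own computation is unrestricted. The two examples use one round.

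\begin{theorem}[Every wrapper is sequential]\label{thm:calls}
Let $b$ be large, $n=b(b+1)$ and $n<d\le2^{b/3}$. For every wrapper with fewer than $b/2$ rounds and at most $2^{b/3}$ calls, there are data with Poincar\'e constant at most $50n^4$ and a field $\psi$ such that
$$\err(\psi)\le e^{-n},\qquad\err(\nabla\phi^\psi)>n^{-6}.$$
\end{theorem}
\begin{proof}[\bf Proof]
Given maps $H_1,\dots,H_b:\{\pm1\}^b\to\{\pm1\}^b$, consider the circuit with input $a_0$, layers $a_i=H_i(a_{i-1})$, and output the last bit of $a_b$. Take its connected data in dimension $d$. Its gates have fan-in $b$, but fan-in was used only to count the variables of $F$. Eqs.~\ref{eq:loc1} and~\ref{eq:loc2} still hold, also with $\hat z_i=\operatorname{sign}y_i$, and so do parts (b) and (c) of Proposition~\ref{prop:copies}. With this choice of $\hat z$, let $\psi$ be $F(y)-y$ on each block and $-y$ on the padding. Then $\err(\psi)\le\eta\le e^{-n}$.

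Suppose that $\err(\nabla\phi^\psi)\le n^{-6}$ for every choice of the $H_i$. Then the sign of $\Delta$ equals the last bit of $a_b$ with probability at least $0.99$. We count the queries to the $H_i$ needed to compute $\Delta$. Sampling $X'$ takes at most $bd$ queries and does not involve $a_0$; call this round $0$. On each block, a call to $\psi$ involves at most two windows, and the moving wires of a window meet at most two layers. So a call takes at most $4d$ queries in two rounds. In total there are $o(2^b)$ queries, all made before round $b$.

Now let the $H_i$ be uniformly random, generated as follows. Draw $a_0,\dots,a_b$ and maps $H_1',\dots,H_b'$ independently and uniformly, and let $H_i$ equal $H_i'$ except that $H_i(a_{i-1})=a_i$. Consider the altered run in which queries to $H_i$ made before round $i$ are answered by $H_i'$. (Stop it if it exceeds the bounds on rounds or queries.) In this run the queries made before round $i$ are independent of $a_{i-1}$. By a union bound, the true and altered runs differ with probability $o(1)$. The altered run is independent of $a_b$, so the sign of $\Delta$ is correct with probability at most $1/2+o(1)$. This is a contradiction.
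\end{proof}

Taking $b$ of order $d^{\gamma/12}$ shows that a wrapper with polynomially many calls needs $d^{\Omega(\gamma)}$ rounds to guarantee error $d^{-\gamma}$, even when the given field has superpolynomially small error.

{\bf Discussion.} We close with what the results do and do not say.
\begin{itemize}
\item[(i)] Modelling the score can be exponentially more economical than modelling the energy with one hidden layer. Unless $\mathsf P\subseteq\mathsf{NC}$, no polylogarithmic depth removes the superpolynomial gap. The obstacle is one of representation, so no training method or amount of data avoids it.
\item[(ii)] The error is measured on the data, as in training. If $\psi$ were accurate everywhere, differences of $\log p$ could be found by integrating along straight segments, in parallel. In our examples the segment from $x_a^-$ to $x_a^+$ leaves the data, and the route that stays on the data is the computation itself.
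\item[(iii)] Theorem~\ref{thm:many} is conditional, while Theorems~\ref{thm:one} and~\ref{thm:calls} are not. Some assumption is to be expected for deep networks, since unconditional separations beyond small depths meet long-standing barriers in circuit complexity~\cite{VS}.
\item[(iv)] The noise level is fixed, as in denoising autoencoders. When scores are available at \emph{all} larger noise levels, the log-density is an average of denoising losses~\cite{CKMM}, and we claim no separation in that setting. We also leave open whether a gap occurs for log-concave densities, or at constant error per coordinate.
\end{itemize}

\end{document}
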